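# Confidence Intervals for Overlapping Subpopulations Beyond the Square-Root Sparsity Barrier

Claude

*Autonomous unpublished manuscript*

## Summary

Stratifying patients by combinations of chronic conditions produces many small subpopulations. Huling et al. (2018) borrow strength among them by assuming that a covariate stays important as conditions are added, although its effect may change arbitrarily. We ask what this is worth for inference on the effect of an exposure. In a single sample of size $n$ with $p$ covariates, uniformly valid root-$n$ intervals require sparsity of order at most $\sqrt n/\log p$. We show that overlap can raise this limit by a power of the number of subpopulations, with no common support and no minimum signal strength.

The setting is linear or logistic regression with Gaussian covariates and independent subpopulations. Both the outcome and the exposure regressions are sparse. Coverage is averaged over subpopulations, and without such averaging no gain is possible. For any overlapping group structure, we give a polynomial-time estimator whose error is controlled by a random walk through the groups. Consider the subpopulations with a fixed number $\ell$ of $C$ conditions, and suppose that $r\ge\ell$ conditions involve at most $s$ covariates on average. The minimax interval length then has order

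$$\frac1{\sqrt n}+\frac sn\left\{\frac{\log p}{\binom r\ell}+\sqrt{\frac{\log p}{\binom C\ell}}\right\},$$

provided that $p$ is large, $\log p$ is small relative to $\sqrt n$, and both $s/n$ and this rate are polylogarithmically small. For all $2^C$ subpopulations, under a bound on average sparsity and stated range conditions, we prove upper and lower bounds that improve exponentially in $C$, with different exponents.

**Keywords:** Average coverage; Double selection; Heterogeneity; Hierarchical sparsity; Minimax rate

## 1. Introduction

A health system may want to know how a medication changes the risk of admission for each combination of chronic conditions. The answer can differ from one combination to the next, and each comparison must be adjusted for many covariates. Most combinations contain few patients, even when the system as a whole is large.

Huling et al. (2018) connect these subpopulations through the importance of covariates. A covariate that matters for one set of conditions is assumed to matter for every larger set, while the coefficients remain unrelated. They prove an oracle property for an overlapping group lasso at a fixed parameter and in fixed dimension. In that limit, separate adaptive lasso fits have an oracle property too, so the theorem does not measure the benefit of the hierarchy. Pointwise oracle properties also do not give uniformly valid intervals (Leeb and Pötscher, 2005).

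For one population, the limits of uniform inference are well understood. Debiasing and double selection give root-$n$ intervals when the sparsity $s$ is small relative to $\sqrt n/\log p$ (Zhang and Zhang, 2014; Belloni, Chernozhukov, and Hansen, 2014). With unknown covariance, the minimax length is $n^{-1/2}+s\log p/n$ (Ren et al., 2015; Cai and Guo, 2017). The obstacle is a large number of confounders, each too weak to detect. Known ways around it include a known covariance, a much sparser exposure model (Javanmard and Montanari, 2018), or auxiliary studies with nearly equal coefficients (Li et al., 2024).

Sharing only a sparsity pattern might seem to offer little. In estimation, a common support saves a logarithmic factor (Lounici et al., 2011). For inference with a common support and design, and unknown covariance, Bellec and Romon (2021) still require one of the two sparsities to be below $\sqrt n$. The closest positive result is that of Collier and Dalalyan (2019), who found a polynomial gain for linear functionals of a column-sparse Gaussian mean matrix. Their model has a common support and no unknown design, and the fastest of their rates in the sparse regime uses a combinatorial search.

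In our approach, subpopulations pool evidence that a confounder has been omitted, and then each estimates its own effect. The outline borrows iterated screening and simultaneous matching pursuit (Fan and Lv, 2008; Tropp, Gilbert, and Strauss, 2006), double selection, and cross-fitting (Chernozhukov et al., 2018). For logistic outcomes we use the proportionality of least squares and logistic coefficients under Gaussian covariates (Brillinger, 1982), and recover the scale from moments as in Erdogdu, Bayati, and Dicker (2019) and Chen, Liu, and Mukherjee (2024). The new step is to smooth the screening statistics along a random walk through the overlapping groups. Many small omitted effects then cannot stay hidden, even if the supports together contain more than $n$ covariates.

Under the Gaussian and sparsity assumptions of Section 3.1, we prove a uniform expansion for the resulting estimator for any group structure. In the linear model it yields intervals of oracle length when its bias term is negligible. We also prove a lower bound, which matches the upper bound at every fixed level of the chronic condition hierarchy. Coverage is averaged over subpopulations, as in Armstrong, Kolesár, and Plagborg-Møller (2022), but no distribution is placed on the coefficients.

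## 2. Methodology

Each subpopulation $k$ supplies $n$ independent patients, with $n$ even, and different subpopulations are independent. A patient has covariates $X$, an exposure $T$, and an outcome $Y$, with

$$X\sim N_p(0,\Sigma_k),\qquad T=X^\top\gamma_k+\nu,\qquad \eta=a_k+\theta_kT+X^\top\beta_k. \tag{1}$$

Here $\nu\sim N(0,\tau_k^2)$ is independent of $X$. In the linear model, $Y\sim N(\eta,\sigma_k^2)$ given $(T,X)$, and we put $\phi(\eta)=\eta^2/2$. In the logistic model, $Y$ is Bernoulli with mean $\phi'(\eta)$, where $\phi(\eta)=\log(1+e^\eta)$. All parameters are unknown, and the $\theta_k$ are of interest.

For a group $G$ of subpopulations, let

$$H_G=\{j:\ \beta_{k,j}\ne0\text{ or }\gamma_{k,j}\ne0\text{ for some }k\in G\}.$$

With $C$ chronic conditions, subpopulations are subsets of $\{1,\dots,C\}$. The groups of Huling et al. are the collections $\bar y$ of nonempty subsets of $y$, together with $\bar\varnothing=\{\varnothing\}$. If the hierarchy holds, $H_{\bar y}$ is the set of covariates active in $y$. Otherwise it is the set of covariates whose *hull*, in their terminology, contains $y$. A misspecified hierarchy therefore only enlarges these sets.

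In general, fix a random group $\mathsf G$ and a random member $\mathsf k\in\mathsf G$, with known joint law and independent of the data. Let $\pi_k=P(\mathsf k=k)$. The $K$ subpopulations with $\pi_k>0$ are the *targets*. Our sparsity assumption is

$$E|H_{\mathsf G}|\le s. \tag{2}$$

The left side is an overlapping group penalty in which each norm is replaced by the indicator that it is nonzero.

The random walk moves from a target to a group containing it, and then to a member of that group:

$$\Gamma_{k,l}=\sum_G P(\mathsf G=G\mid \mathsf k=k)\,P(\mathsf k=l\mid \mathsf G=G).$$

Put $L=\log(npK)$ and

$$\Psi=\max_k\left\{\sqrt L\,\|\Gamma_{k,\cdot}\|_2+L\,\|\Gamma_{k,\cdot}\|_\infty\right\}. \tag{3}$$

This quantity is small when one step of the walk spreads over many targets.

**Screening.** Use half of each sample, and run the following procedure once with response $V=T$ and once with $V=Y$. Start with empty sets $S_k$. There are $t_n=\lceil\log^2n\rceil$ rounds. Round $t$ uses two fresh batches from each target, each of size

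$$m_t=\left\lfloor \frac n{16}\left\{\frac1{t_n}+\frac1{(t_n-t+1)^2}\right\}\right\rfloor ,$$

so that $2\sum_t m_t<n/2$. A target is *retired* once $|S_k|>n/\log^3n$.

1. In the first batch, regress $V$ on $X_{S_k}$ without an intercept. Let $Z_{k,j}$ be the inner product of the residual vector with column $j$, divided by $\sqrt{m_t}$. Compute $Z'_{k,j}$ likewise from the second batch. Both are zero for retired targets.
2. Compute $W_{k,j}=\sum_l\Gamma_{k,l}Z_{l,j}Z'_{l,j}$.
3. Give the pair $(k,j)$ weight $\pi_k$. Take pairs in decreasing order of $W_{k,j}$ until their total weight reaches $n/\log^6n$ or none remain. For each pair taken, add $j$ to $S_k$.

**Estimation.** In the other half of sample $k$, regress $Y$ by least squares on an intercept, $T$, and the covariates selected in either screen. Let $\hat b$ be the coefficient of $T$, and let $\hat v$ be the sample variance of $Y$ minus the residual mean square. Form

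$$\hat b/\Lambda(\bar Y,\hat v), \tag{4}$$

or use zero if the target was retired or (4) is undefined. Exchange the halves and average the two values to obtain $\hat\theta_k$.

In the linear model, $\Lambda\equiv1$. In the logistic model, let $N_0$ be standard normal. For $v\ge0$, set $\Lambda(\mu,v)=E\phi''(a+wN_0)$, where $(a,w)$ minimizes

$$E\phi(a+wN_0)-\mu a-\sqrt v\,w. \tag{5}$$

For $v<0$, set $\Lambda(\mu,v)=2\Lambda(\mu,0)-\Lambda(\mu,-v)$.

## 3. Computation and Asymptotic Properties

Given $\Gamma$, each round requires least squares fits, one matrix product, and a sort. The cost is polynomial in $n$, $p$, and $K$, and (5) is a convex problem in two variables. The procedure does not use $s$ or the covariance matrices.

### 3.1. Assumptions

Fix $M\ge2$. Limits are taken as $n\to\infty$, and the other dimensions and the group structure may vary with $n$. Constants in $\lesssim$ and $\asymp$ depend only on $M$ unless stated otherwise.

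**(C.1)** Model (1) holds. The eigenvalues of $\Sigma_k$ and the variances $\tau_k^2,\sigma_k^2$ lie in $[1/M,M]$. Each of $|a_k|$, $|\theta_k|$, $\|\beta_k\|_2$, and $\|\gamma_k\|_2$ is at most $M$.

**(C.2)** The sparsity bound (2) holds, with $s\ge1$.

**(C.3)** $L\le\sqrt n$ and $s(1+\Psi)\le n/\log^7n$.

Let $\Theta$ be the parameter class defined by (C.1) and (C.2). The minimax half-length of intervals with 95% average coverage is

$$\mathcal R=\inf\Big\{\epsilon:\ \inf_{\tilde\theta}\sup_\Theta\sum_k\pi_kP(|\tilde\theta_k-\theta_k|>\epsilon)\le0.05\Big\}.$$

Each $\tilde\theta_k$ may use the data from all subpopulations.

### 3.2. Asymptotic Results

Within a subpopulation, suppress $k$ and write

$$\mu=EY,\qquad \lambda=E\phi''(\eta),\qquad v=\lambda^2\operatorname{var}(\eta),\qquad e=Y-\mu-\lambda(\eta-a).$$

With $\Lambda_1,\Lambda_2$ the partial derivatives of $\Lambda$ at $(\mu,v)$, define the centered variable

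$$\iota=\frac{\nu e}{\lambda\tau^2}-\frac\theta\lambda\Big[\Lambda_1(Y-\mu)+\Lambda_2\{(Y-\mu)^2-e^2-v\}\Big].$$

Let $\iota_{k,i}$ be its value for patient $i$ of subpopulation $k$.

**Theorem 1.** *Assume (C.1)–(C.3), in either the linear or the logistic model. For any group structure, uniformly over $\Theta$,*

$$\hat\theta_{\mathsf k}-\theta_{\mathsf k}=\frac1n\sum_{i=1}^n\iota_{\mathsf k,i}+O_P\!\left(\frac{s\Psi}n\right)+o_P(n^{-1/2}).$$

*The probability is over both the data and $\mathsf k$. In particular, $\mathcal R\lesssim n^{-1/2}+s\Psi/n$.*

Thus $\Psi$ replaces the factor $\log p$ in the usual bias, and it can be polynomially small. The next result limits what any method can achieve.

**Theorem 2.** *Assume $p\ge\max(n,K,s^3)$ and $L\le\sqrt n$. Take disjoint blocks of targets, each with at most $q$ members, whose union has $\pi$-probability at least $1/2$. Let $\omega$ be the expected number of blocks that meet $\mathsf G$. There is a constant $c>0$ such that, in either model and for large $n$, every estimator satisfies*

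$$\sup_\Theta P\left[|\tilde\theta_{\mathsf k}-\theta_{\mathsf k}|\ge c\min\left\{1,\ \frac1{\sqrt n}+\frac s{n\omega}\left(\sqrt{\frac Lq}+\frac Lq\right)\right\}\right]\ge\frac15 .$$

For $K=1$, the two theorems recover the rate $n^{-1/2}+s\log p/n$.

The average over targets cannot be removed. Given one prespecified target, apply the construction in Section S.3 to that target alone, with $\lfloor s\rfloor$ covariates. Condition (2) holds, and the error in that target is of order at least $\min(1,sL/n)$ with probability approaching at least $1/2$.

### 3.3. Standard Errors

Let $\varsigma_k^2=\operatorname{var}(\iota_{k,1})$. In the linear model, $\varsigma_k^2=\sigma_k^2/\tau_k^2$. This is the asymptotic variance of least squares when the supports of $\beta_k$ and $\gamma_k$ are known. We estimate it by the ratio of the two residual mean squares in either half.

In the logistic model, $\varsigma_k^2$ is a known continuous function of $a_k$, $\theta_k$, $\tau_k^2$, and $\operatorname{var}(\eta)$. We estimate $\tau_k^2$ by the residual mean square of $T$. Solving (5) at $(\bar Y,\max(\hat v,0))$ gives $(\hat a,\hat w)$, and we estimate $\operatorname{var}(\eta)$ by $\max(\hat w^2,\hat\theta_k^2\hat\tau_k^2)$. Substitution gives $\hat\varsigma_k$.

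**Corollary 1.** *Assume (C.1)–(C.3) and $s\Psi=o(\sqrt n)$. The intervals $I_k=\hat\theta_k\pm z_{0.975}\hat\varsigma_k/\sqrt n$ satisfy*

$$\sup_\Theta\sum_k\pi_k\big|P(\theta_k\in I_k)-0.95\big|\to0 .$$

Coverage is therefore asymptotically exact outside a set of targets whose $\pi$-probability vanishes.

## 4. Subpopulations Defined by Chronic Conditions

We first consider all combinations of $\ell$ conditions, such as pairs or triples. For $1\le\ell\le r\le C$, let $\mathsf y$ be a uniformly random set of $r$ conditions. Let $\mathsf G=\bar{\mathsf y}$, and let $\mathsf k$ be a uniformly random $\ell$-subset of $\mathsf y$. Then $K=\binom C\ell$, and (2) says that $r$ conditions involve at most $s$ covariates on average. Define

$$\psi=\binom r\ell^{-1}\left\{L+\sqrt L\max_{0\le i\le\ell}\binom{r-\ell+i}i\binom{C-\ell+i}i^{-1/2}\right\}.$$

**Theorem 3.** *Assume $p\ge\max(n,K,s^3)$, $L\le\sqrt n$, and $s(1+2^{\ell/2}\psi)\le n/\log^7n$. In either model,*

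$$n^{-1/2}+s\psi/n\ \lesssim\ \mathcal R\ \lesssim\ n^{-1/2}+2^{\ell/2}s\psi/n .$$

*For fixed $\ell$, with constants depending also on $\ell$,*

$$\mathcal R\asymp\frac1{\sqrt n}+\frac sn\left\{\frac{\log p}{\binom r\ell}+\sqrt{\frac{\log p}{\binom C\ell}}\right\}. \tag{6}$$

*The estimator of Section 2 attains the upper bounds.*

For fixed $\ell$ and within this range, root-$n$ intervals exist exactly when

$$s\lesssim\min\left\{\binom r\ell\frac{\sqrt n}{\log p},\ \sqrt{\frac{nK}{\log p}}\right\}.$$

The second limit involves the total sample size $nK$, although no coefficient value is shared.

We next let $\mathsf k$ be uniform over all $K=2^C$ subpopulations and take $\mathsf G=\bar{\mathsf k}$. Under the hierarchy, (2) now bounds only the sparsity of the average subpopulation. Different subpopulations may have very different active covariates, and the union of their supports may be larger than $n$.

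**Theorem 4.** *In this setting, let $C\to\infty$. Assume $p\ge\max(n,K,s^3)$, $L\le\sqrt n$, and $1.06^CsL\le n/\log^7n$. In either model,*

$$\frac1{\sqrt n}+\frac{s\sqrt L}n\,3^{-C/4-o(C)}\ \lesssim\ \mathcal R\ \lesssim\ \frac1{\sqrt n}+\frac{sL}n\left(\frac23\right)^{C/2-o(C)} .$$

*The upper bound is attained in time polynomial in $n$, $p$, and $K$.*

For example, take $K=n$ and $p=n^3$. Root-$n$ intervals exist at average sparsity $n^{0.79}$, and they do not exist at $n^{0.9}$. Without a hierarchy, the limit is below $n^{0.5}$.

## 5. Discussion

A hierarchy on the importance of covariates can improve the rate of inference polynomially. A confounder too weak to detect in any one subpopulation can be detected across related subpopulations. Including it where it is unnecessary then costs little, so exact selection is never needed.

Our results have several limitations. The proofs use Gaussian covariates, a sparse exposure model, and independence between subpopulations, none of which is needed for the fixed-dimensional theorem of Huling et al. In the logistic model we claim the optimal rate where the bounds match, but not the smallest asymptotic variance. The batch sizes and logarithmic factors were chosen for the proofs, and we have not studied finite-sample performance.

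Theorem 4 also leaves a gap. Up to logarithmic and subexponential factors, the gain lies between $(3/2)^{C/2}$ and $3^{C/4}$. We have not determined the exact exponent.

## Supplementary Material

Below, $c$ and $A$ denote positive constants depending only on $M$, and $n$ is large.

### S.1. Screening

For a nonnegative array $u=(u_{k,j})$, write $\|u\|_\pi=\sum_{k,j}\pi_ku_{k,j}$. Since $\pi$ is stationary for $\Gamma$, we have $\|\Gamma u\|_\pi=\|u\|_\pi$. The first lemma is a weighted form of the expansion argument of Tanner (1984).

**Lemma 1.** *Assume (2). Suppose that $u\ge0$, that $u_{k,j}=0$ unless $j\in H_{\{k\}}$, and that $\Gamma u\le h$ wherever $u>0$. Then $\|u\|_\pi\le sh$.*

*Proof.* The variable $f_j=E(u_{\mathsf k,j}\mid\mathsf G)$ vanishes unless $j\in H_{\mathsf G}$. The definition of $\Gamma$ gives $Ef_j^2=\sum_k\pi_ku_{k,j}(\Gamma u)_{k,j}$. By Cauchy–Schwarz,

$$\|u\|_\pi^2=\Big(E\sum_{j\in H_{\mathsf G}}f_j\Big)^2\le s\sum_jEf_j^2\le sh\|u\|_\pi .\qquad\square$$

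Fix one of the two screens. Put $\alpha_k=\gamma_k$ if $V=T$, and $\alpha_k=\beta_k+\theta_k\gamma_k$ if $V=Y$. In both cases $\operatorname{supp}(\alpha_k)\subseteq H_{\{k\}}$, and

$$E(V\mid X)=F_k(X^\top\alpha_k),\qquad 0\le F_k'\le1,\qquad EF_k'(X^\top\alpha_k)\ge c.$$

Here $F_k(x)=x$ for $V=T$, and $F_k(x)=E\phi'(a_k+x+\theta_k\nu)$ for $V=Y$.

For the current sets $S_k$, define the population quantities

$$\Delta_k=\operatorname{var}(X^\top\alpha_k\mid X_{S_k}),\qquad \rho_{k,j}=\operatorname{cov}(X_j,X^\top\alpha_k\mid X_{S_k}),\qquad g_{k,j}=\rho_{k,j}^2 .$$

Set all three to zero for retired targets.

For any other target, the conditional covariance $\Sigma^\perp$ of the unselected covariates has eigenvalues in $[1/M,M]$. On the unselected coordinates, $\rho=\Sigma^\perp\alpha$, $\Delta=\alpha^\top\rho$, and $\|\alpha\|_2^2\le M\Delta$. On the selected coordinates, $\rho=0$. Hence, using Cauchy–Schwarz for the second inequality,

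$$\sum_jg_{k,j}\le M\Delta_k,\qquad \sum_{j\in H_{\{k\}}}g_{k,j}\ge\Delta_k/M. \tag{7}$$

Adding a set $J$ of new covariates lowers $\Delta_k$ by

$$\rho_J^\top(\Sigma^\perp_{JJ})^{-1}\rho_J\ge M^{-1}\sum_{j\in J}g_{k,j}. \tag{8}$$

**Lemma 2.** *Condition on the rounds before $t$, and let $m=m_t$. With probability $1-O(n^{-2})$, simultaneously for all $(k,j)$,*

$$cm(\Gamma g)_{k,j}-A\Psi\le W_{k,j}\le Am(\Gamma g)_{k,j}+A\Psi. \tag{9}$$

*Proof.* We have $m\gtrsim n/\log^2n$. Thus $L=o(m)$, and $|S_k|=o(m)$ for every unretired target.

*Conditional means.* Consider one batch of an unretired target, with selected set $S$. For patient $i$, put

$$\bar V_i=E(V_i\mid X_{i,S}),\qquad \lambda_i=E\{F'(X_i^\top\alpha)\mid X_{i,S}\}\in[0,1].$$

The $\bar V_i$ are bounded or Gaussian. Except with probability $O(Ke^{-cm})$, every batch therefore satisfies $\|\bar V\|_2^2\le Am$ and $\sum_i\lambda_i\ge cm$. Condition on the selected columns of all batches, and work on this event.

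Let $Q$ project onto the orthogonal complement of the selected columns. Let $\tilde X_j$ be the vector of population residuals of $X_j$ on $X_S$, and let $\tilde V=V-\bar V$. Then

$$\sqrt m\,Z_j=\tilde X_j^\top Q\bar V+\tilde X_j^\top Q\tilde V. \tag{10}$$

Conditionally, the pairs $(\tilde X_{i,j},\tilde V_i)$ are independent, centered, and uniformly sub-Gaussian. By Stein's identity their covariance is $\rho_j\lambda_i$. The conditional mean of $Z_j$ is thus

$$z_j=m^{-1/2}\rho_j\sum_iQ_{ii}\lambda_i .$$

Because $\sum_i(1-Q_{ii})=|S|=o(m)$, this mean has the sign of $\rho_j$ and satisfies $z_j^2\asymp mg_j$.

*Fluctuations.* The first term in (10) is Gaussian with variance at most $Am$. The second is one quarter of the difference of the quadratic forms of $Q$ at $\tilde X_j+\tilde V$ and $\tilde X_j-\tilde V$. For a vector with independent, centered, uniformly sub-Gaussian coordinates, the Hanson–Wright inequality bounds the probability that such a form deviates from its mean by more than $x$ by $2\exp\{-c\min(x^2/m,x)\}$ (Rudelson and Vershynin, 2013). Therefore $\zeta=Z_j-z_j$ is centered and

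$$P(|\zeta|>x)\le6\exp\{-c\min(x^2,x\sqrt m)\}.$$

It follows that $Ee^{x\zeta}\le e^{Ax^2}$ for $|x|\le c\sqrt m$, and that $\min(\zeta^2,m)$ is uniformly subexponential.

*Smoothing.* Fix $(k,j)$ and write $w_l=\Gamma_{k,l}$. Suppress $j$, so that $Z_l=z_l+\zeta_l$ and $Z'_l=z_l'+\zeta_l'$. All the $\zeta_l$ and $\zeta_l'$ are independent. For any fixed vector $b$, each of the following holds with probability $1-O(e^{-3L})$:

$$\Big|\sum_lb_l\zeta_l\Big|\le A\sqrt L\|b\|_2,\qquad \sum_lw_l^2\zeta_l^2\le A\big(\|w\|_2^2+L\|w\|_\infty^2\big).$$

The first is a Chernoff bound with parameter $\sqrt L/\|b\|_2$, which is allowed because $L=o(m)$. The second is Bernstein's inequality for $\min(\zeta_l^2,m)$, together with $P(\max_l\zeta_l^2>m)\le6Ke^{-cm}$.

Now

$$W_{k,j}-\sum_lw_lz_lz_l'=\sum_lw_lz_l'\zeta_l+\sum_lw_lZ_l\zeta_l'.$$

Apply the first bound to both sums on the right, conditioning on the first batch for the second sum. Then use the second bound and $\sum_lw_l^2(z_l^2+z_l'^2)\le A\|w\|_\infty m(\Gamma g)_{k,j}$. The right side is at most

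$$A\big\{\Psi m(\Gamma g)_{k,j}\big\}^{1/2}+A\Psi$$

in absolute value. Since $\sum_lw_lz_lz_l'\asymp m(\Gamma g)_{k,j}$, the arithmetic–geometric mean inequality gives (9). A union bound over the $Kp$ pairs completes the proof. $\square$

**Lemma 3.** *At the end of either screen, the retired targets have total $\pi$-probability $O(1/\log n)$. With probability $1-O(1/n)$,*

$$\sum_k\pi_k\Delta_k\le A(1+s\Psi)/n .$$

*Proof.* By construction, $\sum_k\pi_k|S_k|\le t_n(n/\log^6n+1)$. Markov's inequality gives the first claim.

Let $D=\sum_k\pi_k\Delta_k$ at the start of round $t$. Suppose that $D>0$ and that (9) holds, and put $h=D/(2Ms)$. Apply Lemma 1 to the restriction of $g$ to the pairs with $j\in H_{\{k\}}$ and $(\Gamma g)_{k,j}\le h$. This restriction has norm at most $D/(2M)$. By (7),

$$\sum_{(k,j):\,(\Gamma g)_{k,j}>h}\pi_kg_{k,j}\ge\frac D{2M}. \tag{11}$$

Suppose also that $m_th\ge A_1\Psi$, for a sufficiently large constant $A_1$. By (9), every pair in (11) has $W_{k,j}\ge c_1m_th$. Conversely, every pair with $W_{k,j}\ge c_1m_th$ has $(\Gamma g)_{k,j}\ge c_2h$. The total weight of these latter pairs is at most

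$$\frac{\|\Gamma g\|_\pi}{c_2h}\le\frac{MD}{c_2h}\le As<\frac n{\log^6n}.$$

All of them are therefore taken in step 3. By (8) and (11), $D$ falls by at least $D/(2M^2)$.

If instead $m_th<A_1\Psi$, then already $D\le As\Psi/m_t$. Neither selection nor retirement increases $D$. With $\kappa=1-1/(2M^2)$, its values after successive rounds thus satisfy

$$D_t\le\max\{\kappa D_{t-1},\,As\Psi/m_t\}.$$

Since $D_0\le A$,

$$D_{t_n}\le A\kappa^{t_n}+\frac{As\Psi}n\max_{i\ge0}\kappa^i(i+1)^2\le\frac{A(1+s\Psi)}n .$$

By Lemma 2, (9) holds in every round with the stated probability. $\square$

### S.2. Proofs of Theorem 1 and Corollary 1

We first check the logistic scale function. The function $(a,w)\mapsto E\phi(a+wN_0)$ is smooth with positive definite Hessian, so its gradient is a diffeomorphism onto an open set. At the true intercept and $w=\operatorname{sd}(\eta)$, Stein's identity shows that the gradient is $(\mu,\sqrt v)$. Hence $\Lambda(\mu,v)=\lambda$.

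As a function of the gradient $(\mu,z)$, the quantity $E\phi''(a+wN_0)$ is smooth and even in $z$. It is therefore continuously differentiable in $(\mu,z^2)$ up to $z=0$, and our reflection extends it in the same class. Thus $b/\Lambda(\mu,v)$ is continuously differentiable near the compact set of values of $(\mu,b,v)$, with $b=\lambda\theta$, that (C.1) allows.

**Lemma 4.** *In one subpopulation, fix $S$ with $d=|S|\le2n/\log^3n$. Suppose that*

$$\delta=\operatorname{var}(X^\top\gamma\mid X_S)+\operatorname{var}\{X^\top(\beta+\theta\gamma)\mid X_S\}\le1/\log n .$$

*Computed from $N=n/2$ fresh patients, the statistic (4) equals*

$$\theta+N^{-1}\sum_{i=1}^N\iota_i+O_P(\delta)+o_P(n^{-1/2}),$$

*uniformly under (C.1).*

*Proof. Reduction to fixed dimension.* Choose an orthonormal basis $(U,U^\perp)$ for the linear span of the random variables $X_S$, such that $U$ spans $E(T\mid X_S)$ and $E(\eta-a\mid X_S)$. The dimension $d_0$ of $U$ is at most two. The Gaussian vector $U^\perp$ is uncorrelated with $(T,\eta,U)$, and so it is independent of $(Y,T,U)$.

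Condition on the sample of $(Y,T,U)$. The residual vectors of $T$ and $Y$ after regression on $(1,U)$ lie in a space of dimension $N-1-d_0$. Further regression on $U^\perp$ removes a uniformly random subspace of dimension $d-d_0$. The fraction of a fixed vector's squared length that remains has a beta law, with mean $(N-1-d)/(N-1-d_0)$ and standard deviation $O(\sqrt d/N)$.

Apply this fact to the two residual vectors and their sum. The two residual Gram matrices, each divided by its degrees of freedom, differ by $O_P(\sqrt d/N)=o_P(n^{-1/2})$. Since $\operatorname{var}(T\mid U)\ge1/M$, the statistics $\hat b$ and $\hat v$ agree to this order with those from the regression on $(1,T,U)$.

*Expansion.* This smaller regression has at most four regressors, a uniformly nonsingular design, and bounded moments of every order. Let $b_S$ and $v_S$ be its population coefficient of $T$ and explained variance. Let $e_S$ be its population residual, and let $\nu_S=T-E(T\mid X_S)$. The delta method for sample moments shows that $(\bar Y,\hat b,\hat v)$ is asymptotically linear around $(\mu,b_S,v_S)$, with influence function

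$$\left(Y-\mu,\ \ \frac{\nu_Se_S}{\operatorname{var}(\nu_S)},\ \ (Y-\mu)^2-e_S^2-v_S\right). \tag{12}$$

*Omitted covariates.* By Stein's identity, the population fit is $\mu+\lambda E(\eta-a\mid T,X_S)$. Since $\operatorname{var}(X^\top\beta\mid X_S)\le A\delta$,

$$b_S=\lambda\theta+\lambda\frac{\operatorname{cov}(X^\top\beta,X^\top\gamma\mid X_S)}{\operatorname{var}(\nu_S)}=\lambda\theta+O(\delta),$$

$$v_S=v-\lambda^2\operatorname{var}(\eta\mid T,X_S)=v+O(\delta).$$

Moreover, $\nu_S-\nu$ and $e_S-e$ are centered Gaussian variables with variance $O(\delta)$. Dropping the subscripts $S$ in (12) changes it by a centered vector of $L^2$ norm $O(\sqrt\delta)$. Its sample mean therefore changes by $o_P(n^{-1/2})$. A final application of the delta method to $b/\Lambda(\mu,v)$ proves the lemma. $\square$

*Proof of Theorem 1.* By Lemma 3, the target $\mathsf k$ is unretired in both screens with probability tending to one. By the same lemma and Markov's inequality, the union of its selected sets has $\delta=O_P\{(1+s\Psi)/n\}$. This is $o_P(1/\log n)$ by (C.3). Condition on $\mathsf k$ and on the screening half, and apply Lemma 4. Averaging the expansions for the two halves gives the result. The bound on $\mathcal R$ follows because $\operatorname{var}(\iota)\le A$. $\square$

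*Proof of Corollary 1.* We first show that $\varsigma_k$ is bounded away from zero. This is immediate in the linear model. In the logistic model, replace $\eta$ by $\eta+x\nu$. This changes $\theta$ to $\theta+x$ and has score $\dot l=\nu\{Y-\phi'(\eta)\}$ at $x=0$. The derivatives of $\mu$, $b$, and $v$ there are

$$E\{\nu\phi''(\eta)\},\qquad E\{\nu^2\phi''(\eta)\}/\tau^2,\qquad 2\lambda E\{(\eta-a)\nu\phi''(\eta)\}.$$

These are the covariances of $\dot l$ with the entries of (12), without the subscripts $S$. Differentiating $\theta=b/\Lambda(\mu,v)$ gives $E(\iota\dot l)=1$. Hence $\varsigma_k^2\ge1/E\dot l^2\ge4/M$.

The proof of Lemma 4 also shows that the estimates entering $\hat\varsigma_{\mathsf k}$ are consistent. Thus the studentized error for $\mathsf k$ differs by $o_P(1)$ from $n^{-1/2}\sum_i\iota_{\mathsf k,i}/\varsigma_{\mathsf k}$. For each fixed $k$, the Berry–Esseen theorem applies to this sum, uniformly in $k$ and over $\Theta$. The coverage error in target $k$ is therefore at most $O(\epsilon)+O(n^{-1/2})$ plus the probability that its remainder exceeds $\epsilon$. Average over $\pi$, and let first $n\to\infty$ and then $\epsilon\to0$. $\square$

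### S.3. Proof of Theorem 2

We extend the hidden-confounder construction of Ren et al. (2015) and Cai and Guo (2017) to blocks.

Under the null law $P_0$, the vector $(T,X)$ is standard normal and independent of $Y$, which is standard normal or a fair Bernoulli variable. For the term $n^{-1/2}$, choose independently in each target between $P_0$ and the same model with $\theta=c/\sqrt n$. For small $c$, the two sample laws have total variation distance at most $1/2$. Any decision between them errs with probability at least $1/4$.

Now put $d=\lfloor s/\omega\rfloor$. Since $\omega\ge1/2$, we have $d\le2s$. If $d=0$, the remaining term in the theorem is at most $2L/n\le2/\sqrt n$ and is already covered. Assume that $d\ge1$.

*Alternatives.* Let $\xi\in\mathbb R^p$ have $\|\xi\|_2^2=\epsilon\le1/10$. We define a law $P_\xi$ in each model.

In the linear model, let $(Y,T,X)$ be centered Gaussian with identity covariance, except that $\operatorname{cov}(X,T)=\operatorname{cov}(X,Y)=\xi$. Then $\theta=-\epsilon/(1-\epsilon)$, $\gamma=\xi$, and $\beta=(1-\theta)\xi$.

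In the logistic model, take $T$ standard normal, $X\mid T\sim N(\xi T,I)$, and $\eta=X^\top\xi-\epsilon T$. Then $\theta=-\epsilon$, $\gamma=\xi/(1+\epsilon)$, and $\beta=\xi$.

Both laws satisfy (C.1). For two vectors $\xi,\xi'$ of squared length $\epsilon$, put $u=\xi^\top\xi'$ and

$$\Omega(u)=E_0\left(\frac{dP_\xi}{dP_0}\frac{dP_{\xi'}}{dP_0}\right).$$

In the linear model, Gaussian integration gives $\Omega(u)=(1-2u)^{-1}$. In the logistic model, the likelihood ratio is

$$\exp(TX^\top\xi-\epsilon T^2/2)\{1+(2Y-1)\tanh(\eta/2)\}.$$

Integrating over $Y$, then $X$, then $T$ gives

$$\Omega(u)=(1-2u)^{-1/2}\{1+E\tanh(N_1/2)\tanh(N_2/2)\}.$$

Here $(N_1,N_2)$ is centered Gaussian, with variances $\epsilon+u^2/(1-2u)$ and covariance $u+u^2/(1-2u)$.

Differentiating a Gaussian expectation in its covariance replaces the integrand by second derivatives, and all derivatives of $\tanh$ are bounded. In both models, therefore, $\Omega(0)=1$ and $|\Omega'|,|\Omega''|\le A$ on $[-\epsilon,\epsilon]$. It follows that

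$$0\le\Omega(u)\le\exp\{\Omega'(0)u+Au^2\}. \tag{13}$$

*The prior.* For small constants $c_0$ and $\epsilon_0$, set

$$x=\min\left\{c_0\left(\sqrt{L/q}+L/q\right),\ n\epsilon_0/d\right\},\qquad \epsilon=dx/n .$$

Toss an independent fair coin for each block. On heads, all its members follow $P_0$. On tails, draw a uniformly random set $J$ of $d$ covariates. Member $k$ then follows $P_{\xi_k}$, where $\xi_k$ has independent, symmetric entries $\pm\sqrt{x/n}$ on $J$ and vanishes elsewhere. Subpopulations outside the blocks follow $P_0$. Every realization satisfies $E|H_{\mathsf G}|\le d\omega\le s$.

*Distance between the two hypotheses.* Take two independent draws of the alternative for one block, and let $h=|J\cap J'|$. Given the sets, the variables $u_k=\xi_k^\top\xi_k'$ are independent. Each is $x/n$ times a sum of $h$ random signs. We claim that

$$E\{\Omega(u_k)^n\mid J,J'\}\le\exp\{Ah\min(x,x^2)\}. \tag{14}$$

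For $x\ge1$, this follows from (13) and $|u_k|\le\min(1,hx/n)$. For $x<1$, the sub-Gaussian bounds for a sum of signs give

$$Ee^{2n\Omega'(0)u_k}\le e^{Ahx^2},\qquad Ee^{2Anu_k^2}\le(1-4Ahx^2/n)^{-1/2}.$$

As $hx^2/n\le\epsilon_0$, the last expression is at most $\exp(4Ahx^2/n)$ when $\epsilon_0$ is small. Cauchy–Schwarz now proves (14).

For $c_0\le1/2$, we have $q\min(x,x^2)\le2c_0L\le6c_0\log p$. Choose $c_0$ small. The chi-squared divergence of the block's alternative mixture from its null law then satisfies

$$1+\chi^2\le Ep^{h/6}\le(1+dp^{-5/6})^d\le\exp(4p^{-1/6})\to1 .$$

The middle inequality bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963). The last uses $d\le2p^{1/3}$.

Data outside a block are independent of its coin and its data. Every guess of the coin therefore errs with probability at least $1/2-o(1)$. An estimate of any $\theta_k$ in the block with error below $\epsilon/3$ determines the coin. Averaging over the prior and over $\mathsf k$, the error is at least $\epsilon/3$ with probability at least $1/4-o(1)$. Since $d\ge s/(2\omega)$, the theorem follows. $\square$

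In Section 4, this bound remains valid if the hierarchy is required to hold exactly. Replace the zero coefficients inside each hull by sufficiently small nonzero values. This leaves every $H_{\bar y}$ unchanged and alters the law of the data arbitrarily little.

### S.4. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* For a given target $k$, there are $\binom\ell i\binom{C-\ell}i$ targets $l$ with $|l\setminus k|=i$. For each of them,

$$\Gamma_{k,l}=\binom r\ell^{-1}\binom{r-\ell}i\Big/\binom{C-\ell}i .$$

Consequently,

$$\|\Gamma_{k,\cdot}\|_\infty=\binom r\ell^{-1},\qquad \|\Gamma_{k,\cdot}\|_2^2=\binom r\ell^{-2}\sum_{i=0}^{\min(\ell,r-\ell)}\binom\ell i\frac{\binom{r-\ell}i^2}{\binom{C-\ell}i}. \tag{15}$$

Because $r\le C$,

$$\binom{r-\ell}i\Big/\binom{C-\ell}i\le\binom{r-\ell+i}i\Big/\binom{C-\ell+i}i .$$

Together with $\sum_i\binom\ell i=2^\ell$, this gives $\Psi\le2^{\ell/2}\psi$. Theorem 1 yields the upper bound.

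For the lower bound, fix $i$ and put $w=\ell-i$. Draw $\lceil\binom Cw/\binom\ell w\rceil$ independent uniform $w$-sets of conditions. Each target contains at least one of them with probability at least $1-1/e$, so some realization covers half the targets. Form blocks by assigning each covered target to one drawn set that it contains. A block can meet $\bar{\mathsf y}$ only if its drawn set lies in $\mathsf y$. Theorem 2 therefore applies with

$$q=\binom{C-\ell+i}i,\qquad \omega\le2\frac{\binom rw}{\binom\ell w}=2\frac{\binom r\ell}{\binom{r-\ell+i}i}.$$

The choice $i=0$ gives the first term of $\psi$, and maximizing over $i$ gives the second.

Finally, for fixed $\ell$, the expression maximized in $\psi$ has order $(r/\sqrt C)^i$. Its maximum has order $\max(1,r^\ell C^{-\ell/2})$. Since $L\asymp\log p$, we obtain (6). $\square$

*Proof of Theorem 4.* Call $k$ *central* if $\big||k|-C/2\big|\le C^{2/3}$. Central targets have total probability $1-o(1)$. Write $\doteq$ for equality up to a factor $e^{o(C)}$. By Stirling's formula,

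$$\binom C{C/3}\doteq3^C2^{-2C/3},\qquad \binom{C/2}{C/3}\doteq3^{C/2}2^{-C/3},\qquad \binom{2C/3}{C/6}\doteq2^{4C/3}3^{-C/2}.$$

These relations are unaffected by changes of $O(C^{2/3})$ in the arguments.

For the upper bound, run the estimator with a different random pair. Draw a uniform central target, add $h=\lfloor C/6\rfloor$ further conditions at random to obtain $\mathsf y$, and use the group $\bar{\mathsf y}$. Given its size, $\mathsf y$ is uniform. Hence $E|H_{\bar{\mathsf y}}|\le s'$, where

$$s'\doteq s\,2^C\Big/\binom C{C/3}\doteq s\,(2^{5/3}/3)^C .$$

The walk preserves the number $\ell$ of conditions, so (15) applies with $r=\ell+h$. Uniformly over central $\ell$ and $i\le h$, we have $\binom\ell i/\binom{C-\ell}i\le e^{o(C)}$. Also $\sum_i\binom hi^2\le4^h$. The quantity (3) for this walk therefore satisfies

$$\Psi'\le L\,2^{C/6}\,2^{-4C/3}3^{C/2}e^{o(C)},\qquad\text{and so}\qquad s'\Psi'\le sL\,(2/3)^{C/2}e^{o(C)}.$$

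Condition (C.3) holds for $(s',\Psi')$, because $\Psi'\le2L$ and $2^{5/3}/3<1.06$. Theorem 1 gives the upper bound, since the noncentral targets add only $o(1)$ to the average error probability.

For the lower bound, let $w=\lfloor C/3\rfloor$. A uniform $w$-set lies in a given central target with probability $\doteq2^{C/3}3^{-C/2}$. As in the previous proof, some collection of $3^{C/2}2^{-C/3}e^{o(C)}$ such sets covers a fraction at least $1-1/e$ of the central targets. For large $C$ this is at least half of all targets. Form blocks of central targets in the same way. Each drawn set lies in $\mathsf k$ with probability $2^{-w}$, so Theorem 2 applies with

$$q\le2^{4C/3}3^{-C/2}e^{o(C)},\qquad \omega\le3^{C/2}2^{-2C/3}e^{o(C)}.$$

Then $\omega\sqrt q\le3^{C/4}e^{o(C)}$, which gives the lower bound. $\square$
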